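\documentclass[oneside,english,final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pk}{\mathcal{P}_k}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}
\title{Eigenvalues bound worst-case GMRES from below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a normal matrix, the worst-case GMRES residual norm in step $k$ equals the value $\nu_k$ of a polynomial min-max problem on the eigenvalues. We prove that it is at least $(2/\pi)\nu_k$ for every complex matrix, and at least $\nu_k$ for every real or complex matrix with real eigenvalues. The constants do not depend on the eigenvectors, the dimension or the step. Thus a favorable spectrum is necessary for fast convergence for all right-hand sides, and among the matrices with a given real spectrum the normal ones are exactly the best case. For real matrices with nonreal eigenvalues and real right-hand sides we obtain the bound up to a factor logarithmic in $k$. These results follow from a theorem on the approximation of commuting matrices, which bounds the max-min value from below by the error of best approximation in the spectral radius. We also show that a single right-hand side gives lower bounds in all steps simultaneously.
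\end{abstract}

\begin{keyword}
matrix approximation problems \sep max-min problems \sep spectral radius \sep worst-case GMRES \sep ideal GMRES \sep plank theorems
\MSC[2020] 41A50 \sep 49K35 \sep 65F10
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $\F\in\{\R,\C\}$, let $Y,X_1,\dots,X_k\in\F^{n\times n}$, and let $\X=\mathrm{span}\{X_1,\dots,X_k\}$. The quality with which $Y$ can be approximated from $\X$ may be measured by either of the values
\begin{equation}\label{eqn:values}
\psi\equiv\max_{\substack{v\in\F^n\\ \|v\|_2=1}}\min_{X\in\X}\|(Y-X)v\|_2
\quad\mbox{and}\quad
\varphi\equiv\min_{X\in\X}\|Y-X\|_2 .
\end{equation}
In the \emph{max-min problem} on the left the approximation may depend on the vector, so that $\psi\le\varphi$. Faber, Liesen and Tich\'y~\cite{FLT25} studied these problems by means of Singer's characterization of best approximations~\cite{Sin70}, and they gave geometric conditions for $\psi=\varphi$. Here we ask how small $\psi$ can be when these conditions fail.

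The main example is the GMRES method~\cite{SaSc86} for a linear algebraic system $Ax=b$. Let $\Pk$ be the set of polynomials over $\F$ of degree at most $k$ with $p(0)=1$. For $x_0=0$ the $k$th residual satisfies $\|r_k\|_2=\min_{p\in\Pk}\|p(A)b\|_2$. With $Y=I$ and $X_j=A^j$ the values \eqref{eqn:values} become
$$
\psi_k(A)=\max_{\substack{b\in\F^n\\ \|b\|_2=1}}\min_{p\in\Pk}\|p(A)b\|_2,
\qquad
\varphi_k(A)=\min_{p\in\Pk}\|p(A)\|_2,
$$
which define \emph{worst-case} and \emph{ideal} GMRES; see~\cite{FLT13,GrTr94}. If $A$ is normal, both are equal to
$$
\nu_k(A)\equiv\min_{p\in\Pk}\max_{\lambda\in\sigma(A)}|p(\lambda)|,
$$
where $\sigma(A)$ is the spectrum of $A$. This was shown by Greenbaum and Gurvits~\cite{GrGu94} and by Joubert~\cite{Jo94}.

For nonnormal matrices the role of the eigenvalues is much less clear; see the discussion in~\cite{CLS22}. Greenbaum, Pt\'ak and Strako\v{s}~\cite{GPS96} showed that every nonincreasing convergence curve occurs, with any prescribed nonzero eigenvalues, for some matrix and some right-hand side. In particular, the eigenvalues give no nontrivial upper bound on $\psi_k(A)$ for $k<n$. This leaves open whether they give a lower bound. In other words, can nonnormality make GMRES much faster than the eigenvalues predict for \emph{all} right-hand sides?

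The obvious inequality $\nu_k(A)\le\varphi_k(A)$ and its refinement by polynomial numerical hulls~\cite{Gre02} do not answer this question, because they concern ideal GMRES. We can have $\psi_k(A)<\varphi_k(A)$~\cite{FJKM96}, and the quotient of the two values can be arbitrarily small already for $n=4$ and $k=3$~\cite{To97}. The lower bounds that follow directly from known results deteriorate with the eigenvectors or with the step. If $A$ has an eigenvector matrix with condition number $\kappa$, then comparison with the normal case gives $\psi_k(A)\ge\nu_k(A)/\kappa$. For $\F=\C$, the value $\nu_k(A)$ is determined by at most $2k+1$ eigenvalues, and Ball's complex plank theorem~\cite{Ba01}, applied to their left eigenvectors, gives $\psi_k(A)\ge\nu_k(A)/\sqrt{2k+1}$. Related estimates for operators, with factors depending on the degree, can be found in~\cite[Chapter~V]{Mu07}. In the extreme case $\nu_k(A)=1$, a lemma of Zenger~\cite{Ze68} yields $\psi_k(A)=1$.

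We will prove that, for all $n$ and $k$,
\begin{align}
\psi_k(A)&\ge\frac{2}{\pi}\,\nu_k(A) &&\mbox{for every $A\in\C^{n\times n}$,}\label{eqn:intro1}\\
\psi_k(A)&\ge\nu_k(A) &&\mbox{for every $A\in\F^{n\times n}$ with $\sigma(A)\subset\R$.}\label{eqn:intro2}
\end{align}
We are not aware of an earlier bound of this kind with an absolute constant. Both inequalities hold in the general setting \eqref{eqn:values}, provided that the matrices commute.

In Section~\ref{sec:singer} we apply Singer's theorem to the spectral radius, which produces a set of weights on the eigenvalues. In Section~\ref{sec:vectors} we construct from such weights a unit vector $v$ for which $\|Mv\|_2$ controls the weighted average of the moduli of the eigenvalues of $M$, for all matrices $M$ of the problem at once. This section contains the main inequality of the paper. The lower bound for the max-min problem is proved in Section~\ref{sec:maxmin}, and Section~\ref{sec:gmres} contains the consequences for GMRES.

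\section{Singer's theorem for the spectral radius}\label{sec:singer}

Unless stated otherwise, we assume that $Y,X_1,\dots,X_k\in\F^{n\times n}$ commute pairwise. They need not be diagonalizable or linearly independent. We denote their span over $\F$ by $\M$ and the spectral radius of a matrix $M$ by $\rho(M)$.

\begin{defn}\label{def:joint}
An $\F$-linear map $\lambda:\M\to\C$ is called a \emph{joint eigenvalue} if there exists a nonzero $y\in\C^n$, called a \emph{left eigenvector} for $\lambda$, such that
$$y^HM=\lambda(M)\,y^H\quad\mbox{for all $M\in\M$.}$$
\end{defn}

Finitely many distinct joint eigenvalues take distinct values at some $M\in\M$. Hence their left eigenvectors are linearly independent, and there are at most $n$ joint eigenvalues. Each left eigenspace of a matrix $M\in\M$ is invariant under the commuting family $\M$, and therefore contains a common left eigenvector. Consequently,
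\begin{equation}\label{eqn:rho}
\rho(M)=\max\{|\lambda(M)|\,:\,\mbox{$\lambda$ is a joint eigenvalue}\},\quad M\in\M.
\end{equation}
If $\F=\R$ and $\lambda$ is real-valued, then $y$ can be chosen real.

We will compare the values \eqref{eqn:values} with
$$\nu\equiv\min_{X\in\X}\rho(Y-X).$$
By \eqref{eqn:rho} this is the value of a Chebyshev approximation problem on a finite set. We need the following part of Singer's theorem~\cite[pp.~170--171]{Sin70}; see also~\cite[Theorem~2]{FLT25}.

\begin{thm}\label{thm:singer}
Let $\mathcal U$ be a $d$-dimensional subspace of a real normed space, and let $x_*$ be a best approximation of $y\notin\mathcal U$ from $\mathcal U$. Then there exist $\ell\le d+1$ extreme points $f_1,\dots,f_\ell$ of the dual unit ball and positive numbers $\omega_1,\dots,\omega_\ell$ with sum one, such that $\sum_j\omega_jf_j$ vanishes on $\mathcal U$, and $f_j(y-x_*)=\|y-x_*\|$ for all $j$.
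\end{thm}

\begin{lem}\label{lem:weights}
Suppose that $\nu>0$. Then there exist distinct joint eigenvalues $\lambda_1,\dots,\lambda_\ell$, positive numbers $\omega_1,\dots,\omega_\ell$ with sum one, and complex numbers $d_1,\dots,d_\ell$ of modulus one, such that
\begin{equation}\label{eqn:weights}
\sum_{j=1}^\ell\omega_j\re\big(d_j\lambda_j(Y-X)\big)=\nu\quad\mbox{for all $X\in\X$.}
\end{equation}
If $\F=\R$, we can take $\ell\le k+1$. If $Y,X_1,\dots,X_k$ have only real eigenvalues, we can take $d_j\in\{-1,1\}$.
\end{lem}

\begin{proof}
Let $m$ be the number of joint eigenvalues, and let $z(M)\in\C^m$ be the vector of their values at $M$. We regard $\C^m$ with the maximum norm as a real normed space. The extreme points of its dual unit ball are the functionals $z\mapsto\re(dz_j)$ with $|d|=1$.

Choose $X_*\in\X$ with $\rho(Y-X_*)=\nu$. By \eqref{eqn:rho}, $z(X_*)$ is a best approximation of $z(Y)$ from the subspace $z(\X)$, whose real dimension is at most $k$ if $\F=\R$. Theorem~\ref{thm:singer} gives \eqref{eqn:weights} together with $d_j\lambda_j(Y-X_*)=\nu$. Thus $d_j$ is determined by $\lambda_j$, and terms with the same joint eigenvalue can be merged.

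If $Y,X_1,\dots,X_k$ have only real eigenvalues, then replacing the coefficients in $X_*=\sum_i\alpha_iX_i$ by their real parts replaces $z(Y-X_*)$ by its real part. We can therefore choose $X_*$ so that $z(Y-X_*)$ is real, and then $d_j=\pm1$.
\end{proof}

\section{From weights to vectors}\label{sec:vectors}

If the left eigenvectors $y_j$ for the joint eigenvalues in Lemma~\ref{lem:weights} are orthonormal, then $v=\sum_j\sqrt{\omega_j}\,y_j$ satisfies $\|(Y-X)v\|_2\ge\nu$ for all $X\in\X$. We need a substitute for this vector that works for any angles between the $y_j$.

Let $y_1,\dots,y_\ell\in\C^n$ be arbitrary nonzero vectors, and let $\omega_1,\dots,\omega_\ell$ be positive numbers with sum one. The following choice goes back to Zenger~\cite{Ze68}. It also underlies the proof of the complex plank theorem in~\cite{Ba01,OM21}.

\begin{defn}\label{def:max}
A \emph{maximizing vector} in $\F^n$ is a unit vector $v$ at which $\prod_{j}|y_j^Hv|^{\omega_j}$ attains its maximum over the unit sphere of $\F^n$. For such a vector we set
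$$\xi_j(w)\equiv\frac{y_j^Hw}{y_j^Hv},\quad w\in\F^n,\quad j=1,\dots,\ell.$$
\end{defn}

The maximum is positive, so the denominators do not vanish. The reason for considering these quotients is that
\begin{equation}\label{eqn:link}
\xi_j(Mv)=\lambda_j(M)\quad\mbox{for all $M\in\M$,}
\end{equation}
whenever $y_j$ is a left eigenvector for $\lambda_j$.

By maximality and homogeneity,
\begin{equation}\label{eqn:basic}
\sum_{j=1}^\ell\omega_j\log|1+\xi_j(w)|\le\log\|v+w\|_2\quad\mbox{for all $w\in\F^n$,}
\end{equation}
where $\log0=-\infty$. The parallelogram law gives $\|v+w\|_2\|v-w\|_2\le1+\|w\|_2^2$. Adding the inequalities \eqref{eqn:basic} for $w$ and $-w$ we thus obtain
\begin{equation}\label{eqn:even}
\sum_{j=1}^\ell\omega_j\log|1-\xi_j(w)^2|\le\log(1+\|w\|_2^2)\quad\mbox{for all $w\in\F^n$.}
\end{equation}
These inequalities concern geometric means, whereas \eqref{eqn:weights} requires arithmetic means. The next classical integral converts one into the other.

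\begin{lem}\label{lem:integral}
For every $z\in\C$ we have
$$\int_0^\infty\log|1+t^2z^2|\,\frac{dt}{t^2}=\pi\,|\re z|,$$
and the integral converges absolutely.
\end{lem}

\begin{proof}
The integrand is bounded near zero, is $O(t^{-2}\log t)$ at infinity, and has at most one logarithmic singularity. On the half plane $\re z>0$ the function $\int_0^\infty t^{-2}\log(1+t^2z^2)\,dt$, with the principal branch of the logarithm, is holomorphic. Integration by parts shows that it equals $\pi z$ for $z>0$, and hence on the whole half plane. Taking real parts and using the symmetry $z\mapsto-z$ proves the claim for $\re z\ne0$.

For $\re z=0$ it suffices, by scaling, to consider $z=i$. The integrand then has the continuous antiderivative
$$(1-1/t)\log|1-t|-(1+1/t)\log(1+t),$$
which tends to zero for $t\to0$ and for $t\to\infty$.
\end{proof}

We can now prove our main inequality.

\begin{thm}\label{thm:average}
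If $v$ is a maximizing vector in $\C^n$, then the following hold for all $w\in\C^n$:
\begin{itemize}
\item[$(1)$] $\sum_j\omega_j|\re\xi_j(w)|\le\|w\|_2$.
\item[$(2)$] $\sum_j\omega_j|\xi_j(w)|\le\frac\pi2\|w\|_2$.
\item[$(3)$] If $0\le\eta_j\le\omega_j$ for all $j$ and $\theta=\sum_j\eta_j$, then
$\sum_j\eta_j|\xi_j(w)|\le\pi\sqrt{\theta/2}\,\|w\|_2$.
\end{itemize}
\end{thm}

\begin{proof}
We may assume that $\|w\|_2=1$.

(1) For $t>0$, inequality \eqref{eqn:even} applied to the vector $itw$ reads
$$\sum_{j=1}^\ell\omega_j\log|1+t^2\xi_j(w)^2|\le\log(1+t^2).$$
We divide by $t^2$, integrate over $(0,\infty)$, and use Lemma~\ref{lem:integral} on both sides. This gives $\pi\sum_j\omega_j|\re\xi_j(w)|\le\pi$.

(2) We apply (1) to $e^{i\alpha}w$ and average over $\alpha$, using
\begin{equation}\label{eqn:circle}
\frac1{2\pi}\int_0^{2\pi}|\re(e^{i\alpha}z)|\,d\alpha=\frac2\pi|z|.
\end{equation}

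(3) Let $x\in\C^n$. Applying \eqref{eqn:basic} to $\pm tx$ and letting $t\to0$ shows that $\sum_j\omega_j\re\xi_j(x)=\re(v^Hx)$. Define $u\in\C^n$ by $u^Hx=\sum_j\eta_j\xi_j(x)$ for all $x$. Since $|2\eta_j-\omega_j|\le\omega_j$, part (1) yields
$$\re\big((2u-v)^Hx\big)=\sum_{j=1}^\ell(2\eta_j-\omega_j)\re\xi_j(x)\le\|x\|_2.$$
Hence $\|2u-v\|_2\le1$. Because $u^Hv=\theta$, this is equivalent to
\begin{equation}\label{eqn:part}
\|u\|_2^2\le\theta.
\end{equation}
We now split the indices into two sets according to the sign of $\re\xi_j(w)$, and denote the sums of the $\eta_j$ over these sets by $\theta_+$ and $\theta_-$. Applying \eqref{eqn:part} to each set separately gives
$$\sum_{j=1}^\ell\eta_j|\re\xi_j(w)|\le\sqrt{\theta_+}+\sqrt{\theta_-}\le\sqrt{2\theta}.$$
This holds for all unit vectors $w$, and the claim follows from \eqref{eqn:circle}.
\end{proof}

\begin{rmk}
If $\eta_j=\omega_j$ for one index and all other $\eta_i$ vanish, then \eqref{eqn:part} states that $|y_j^Hv|\ge\sqrt{\omega_j}\,\|y_j\|_2$, which is Ball's complex plank theorem~\cite{Ba01}. The gain in Theorem~\ref{thm:average} comes from treating all $\xi_j$ together. The sharp constant in (1) was suggested by the analogy between \eqref{eqn:part} and Lieb's theorem on permanents of block matrices~\cite{Li66}.
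\end{rmk}

By \eqref{eqn:link} and Theorem~\ref{thm:average}, for every matrix $A$ and all weights $\omega_j$ on its eigenvalues $\lambda_j$ there is a unit vector $v\in\C^n$ such that
\begin{equation}\label{eqn:measure}
\sum_j\omega_j|p(\lambda_j)|\le\frac\pi2\,\|p(A)v\|_2\quad\mbox{for all polynomials $p$.}
\end{equation}
The next example shows that no other choice of $v$ improves the constant.

\begin{example}\label{ex:sharp}
Let $0<c<\pi/2$, let $z$ be uniformly distributed on the unit sphere of $\C^2$, and let $x,w\in\C^2$ be orthonormal. Then $s=|z^Hx|^2$ is uniformly distributed on $[0,1]$, and the mean of $|z^Hw|/|z^Hx|$ is $\int_0^1\sqrt{(1-s)/s}\,ds=\pi/2$. For some $\delta>0$ the mean of $|z^Hw|/(|z^Hx|+\delta)$, which does not depend on $x$ and $w$, therefore exceeds $c$. These functions of $z$ are equicontinuous. A sufficiently fine partition of the sphere thus gives unit vectors $z_1,\dots,z_\ell$ and weights $\omega_j$ with
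$$\sum_{j=1}^\ell\omega_j\frac{|z_j^Hw|}{|z_j^Hx|+\delta}>c\quad\mbox{for all orthonormal $x,w\in\C^2$.}$$
The vectors $y_j=(z_j,\delta e_j)\in\C^2\oplus\C^\ell$ are linearly independent. On their span $\mathcal H$, which is isometric to $\C^\ell$, we define $A$ by $y_j^HA=j\,y_j^H$.

Let $v\in\mathcal H$ be any unit vector. If $y_j^Hv=0$ for some $j$, then the Lagrange polynomial $p$ for the eigenvalue $j$ satisfies $p(A)v=0$ and $p(j)=1$. Otherwise we write the first component of $v$ as $\alpha x$ with $\|x\|_2=1$ and $0\le\alpha\le1$, so that $|y_j^Hv|\le|z_j^Hx|+\delta$. We take a unit vector $w\perp x$ and a polynomial with $p(j)=z_j^Hw/y_j^Hv$ for all $j$. Then $p(A)v$ is the orthogonal projection of $(w,0)$ onto $\mathcal H$ and has norm at most one. In both cases $\sum_j\omega_j|p(j)|>c\,\|p(A)v\|_2$.
\end{example}

For $\F=\R$ the vector $itw$ used in the proof of Theorem~\ref{thm:average} is not available. A variant of the argument still gives the following bound.

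\begin{lem}\label{lem:reallog}
Let $v$ be a maximizing vector in $\R^n$ for the vectors $y_j\in\C^n$ and the modified weights $\omega_j'=(\omega_j+1/\ell)/2$. Then
$$\sum_{j=1}^\ell\omega_j|\xi_j(w)|\le\big(2+2\log(5\ell+1)\big)\|w\|_2\quad\mbox{for all $w\in\R^n$.}$$
\end{lem}

\begin{proof}
Let $\|w\|_2=1$ and $x_j\equiv|\xi_j(w)|$. For $T>0$ and $a\in\C$, Poisson's formula for the half plane gives
$$\int_{\R}\log|t-a|\,\frac{T\,dt}{\pi(T^2+t^2)}=\frac12\log\big((\re a)^2+(T+|\im a|)^2\big)\ge\frac12\log(|a|^2+T^2).$$
We apply \eqref{eqn:even} to $tw$ and integrate against the same kernel. Using the formula with $a=\pm1/\xi_j(w)$ for the nonzero terms on the left, and with $a=\pm i$ on the right, we get
\begin{equation}\label{eqn:poisson}
\sum_{j=1}^\ell\omega_j'\log(1+T^2x_j^2)\le2\log(1+T)\quad\mbox{for all $T>0$.}
\end{equation}
If $x_j>0$, the choice $T=2/x_j$ shows that $\omega_j'\log5\le4/x_j$. Hence $x_j\le5\ell$ for all $j$. With $\tau\equiv1/(5\ell)$ we therefore have, by Lemma~\ref{lem:integral},
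$$\int_\tau^\infty\log(1+T^2x_j^2)\,\frac{dT}{T^2}\ge\pi x_j-\tau x_j^2\ge2x_j,$$
while
$$\int_\tau^\infty\log(1+T)\,\frac{dT}{T^2}=\frac{\log(1+\tau)}{\tau}+\log\Big(1+\frac1\tau\Big)\le1+\log(5\ell+1).$$
Thus \eqref{eqn:poisson} implies $\sum_j\omega_j'x_j\le1+\log(5\ell+1)$, and it remains to use $\omega_j\le2\omega_j'$.
\end{proof}

If the vectors $y_j$ are real, we can avoid the logarithm by considering all critical points of the product in Definition~\ref{def:max}. Here we use the averaging over critical points with which Mart\'inez and Ortega-Moreno~\cite{MOM26a} proved the strong polarization conjecture; see~\cite{GOP26} for the weighted case. The orthogonality relation \eqref{eqn:orth} below is not new (cf.~\cite{Am26,MOM26b}), and we derive it for completeness.

The relation rests on the \emph{Euler--Jacobi theorem}~\cite[p.~671]{GH78}, which we need in the following form. Suppose that $\ell$ quadratic polynomials on $\C^\ell$ have exactly $2^\ell$ common zeros, and that their Jacobian matrix $J$ is nonsingular at each of them. Then the sum of $g/\det J$ over these zeros vanishes for every polynomial $g$ of degree less than $\ell$.

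\begin{lem}\label{lem:realsign}
Let $y_1,\dots,y_\ell\in\R^n$ be linearly independent, and let $d_1,\dots,d_\ell\in\{-1,1\}$. Then there exists a unit vector $v\in\R^n$ with $y_j^Tv\ne0$ for all $j$ and
$$\Big\|\sum_{j=1}^\ell\frac{d_j\omega_j}{y_j^Tv}\,y_j\Big\|_2\le1.$$
\end{lem}

\begin{proof}
The Gram matrix $G=[y_i^Ty_j]$ is positive definite. We consider the quadratic system
\begin{equation}\label{eqn:system}
\beta_j\,(G\beta)_j=\omega_j,\quad j=1,\dots,\ell.
\end{equation}
The function $\frac12\beta^TG\beta-\sum_j\omega_j\log|\beta_j|$ attains a minimum in each of the $2^\ell$ open orthants of $\R^\ell$, and each minimizer solves \eqref{eqn:system}. Since all principal submatrices of $G$ are nonsingular, the left hand sides of \eqref{eqn:system} have no common complex zero other than $\beta=0$. There are thus no solutions at infinity, and by B\'ezout's theorem the $2^\ell$ real solutions are all the solutions.

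At a solution $\beta$, with $a\equiv G\beta$, the Jacobian matrix is
$$J=\mathrm{diag}(a)+\mathrm{diag}(\beta)\,G=\mathrm{diag}(a)\,(I+DG),\quad D\equiv\mathrm{diag}(\beta_j^2/\omega_j).$$
Both $D$ and $G$ are positive definite, so that $\mu(\beta)\equiv1/\det(I+DG)>0$. For $i\ne j$ we apply the Euler--Jacobi theorem to $g=\prod_{s\ne i,j}(G\beta)_s$. This gives $\sum_\beta\mu(\beta)/(a_ia_j)=0$, or, by \eqref{eqn:system},
\begin{equation}\label{eqn:orth}
\sum_\beta\mu(\beta)\,\beta_i\beta_j=0,\quad i\ne j.
\end{equation}
For each solution define $v_\beta\equiv\sum_j\beta_jy_j$ and $u_\beta\equiv\sum_jd_j\beta_jy_j$. Then $\|v_\beta\|_2^2=\beta^TG\beta=1$. The expansions of $\|u_\beta\|_2^2$ and $\|v_\beta\|_2^2$ differ only in the terms $\beta_i\beta_j$ with $i\ne j$, and hence \eqref{eqn:orth} yields
$$\sum_\beta\mu(\beta)\big(\|u_\beta\|_2^2-1\big)=0.$$
Therefore $\|u_\beta\|_2\le1$ for at least one solution. Since $\beta_j=\omega_j/y_j^Tv_\beta$, the vector $v=v_\beta$ has the required property.
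\end{proof}

\section{Max-min vs. spectral radius problems}\label{sec:maxmin}

In addition to $\psi$ we consider the max-min value of the ``doubled'' problem of~\cite[Section~4]{FLT25},
$$\psi^{(2)}\equiv\max_{\substack{w\in\F^{2n}\\ \|w\|_2=1}}\min_{X\in\X}\|(I_2\otimes(Y-X))w\|_2 .$$
The following theorem is our main result.

\begin{thm}\label{thm:main}
Let $Y,X_1,\dots,X_k\in\F^{n\times n}$ commute pairwise, let $\X=\mathrm{span}\{X_1,\dots,X_k\}$, and let
$$\psi=\max_{\substack{v\in\F^n\\ \|v\|_2=1}}\min_{X\in\X}\|(Y-X)v\|_2,\qquad\nu=\min_{X\in\X}\rho(Y-X).$$
\begin{itemize}
\item[$(1)$] If $\F=\C$, then $\psi\ge\frac2\pi\,\nu$.
\item[$(2)$] If $\F\in\{\R,\C\}$ and $Y,X_1,\dots,X_k$ have only real eigenvalues, then $\psi\ge\nu$.
\item[$(3)$] If $\F=\R$, then $\psi\ge\nu/(2+2\log(5k+6))$ and $\psi^{(2)}\ge\frac2\pi\,\nu$.
\end{itemize}
\end{thm}

\begin{proof}
We may assume that $\nu>0$. Let $\lambda_j,\omega_j,d_j$ be given by Lemma~\ref{lem:weights}, and let $y_j$ be a left eigenvector for $\lambda_j$. Below, $R=Y-X$ with an arbitrary $X\in\X$, and the vector $v$ is always chosen independently of $X$.

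(1) Let $v$ be a maximizing vector in $\C^n$. By \eqref{eqn:weights}, \eqref{eqn:link} and Theorem~\ref{thm:average}(2),
\begin{equation}\label{eqn:chain}
\nu\le\sum_{j=1}^\ell\omega_j|\lambda_j(R)|=\sum_{j=1}^\ell\omega_j|\xi_j(Rv)|\le\frac\pi2\,\|Rv\|_2.
\end{equation}

(2) We can take $d_j=\pm1$. If $\F=\C$, we again use a maximizing vector, and Theorem~\ref{thm:average}(1) gives
$$\nu=\sum_{j=1}^\ell\omega_jd_j\re\lambda_j(R)\le\sum_{j=1}^\ell\omega_j|\re\xi_j(Rv)|\le\|Rv\|_2.$$
If $\F=\R$, the $y_j$ can be chosen real, and they are linearly independent. Let $v$ be given by Lemma~\ref{lem:realsign}, and let $u\equiv\sum_jd_j\omega_jy_j/(y_j^Tv)$. Then $\|u\|_2\le1$, and
$$\nu=\sum_{j=1}^\ell\omega_jd_j\lambda_j(R)=u^TRv\le\|Rv\|_2.$$

(3) The bound on $\psi$ follows as in \eqref{eqn:chain}, with Lemma~\ref{lem:reallog} in place of Theorem~\ref{thm:average} and with $\ell\le k+1$. The inequality \eqref{eqn:chain} itself also holds for the real problem, with a maximizing vector $v=v_1+iv_2$ in $\C^n$, where $v_1,v_2\in\R^n$. Since $R$ is real, the unit vector $w=[v_1^T,v_2^T]^T$ satisfies $\|(I_2\otimes R)w\|_2=\|Rv\|_2$. This proves the bound on $\psi^{(2)}$.
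\end{proof}

Commutativity cannot be omitted, not even for the doubled problem.

\begin{example}\label{ex:trace}
Let $Y=I\in\F^{3\times3}$, and let $\X$ be the space of matrices with trace zero. Then $\mathrm{trace}(Y-X)=3$ for all $X\in\X$, so that $\nu=\varphi=1$. Given $v_1,v_2\in\F^3$, choose a unit vector $e$ orthogonal to both. Then $X=I-3ee^H\in\X$ satisfies $(Y-X)v_1=(Y-X)v_2=0$. Hence $\psi=\psi^{(2)}=0$.

This example also shows that the equality $\psi^{(2)}=\varphi$, stated in the last theorem of the June 2025 version of~\cite{FLT25}, does not hold in general. The argument given there writes a point of a convex hull as a combination of only two points. We make no use of that statement.
\end{example}

Theorem~\ref{thm:main} limits the gap between the max-min and min-max values.

\begin{cor}\label{cor:kappa}
Let $Y,X_1,\dots,X_k\in\F^{n\times n}$ be simultaneously diagonalized by a matrix $S$, and let $\kappa=\|S\|_2\|S^{-1}\|_2$. If $\F=\C$, then
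$$\psi\le\varphi\le\frac\pi2\,\kappa\,\psi.$$
If the matrices have only real eigenvalues, then $\psi\le\varphi\le\kappa\,\psi$ for both fields.
\end{cor}

\begin{proof}
We have $\|M\|_2\le\kappa\rho(M)$ for all $M\in\M$. Hence $\varphi\le\kappa\nu$, and Theorem~\ref{thm:main} applies.
\end{proof}

Comparison with the diagonal case would only give the factor $\kappa^2$. For commuting Hermitian matrices we have $\kappa=1$, and we recover the known equality $\psi=\varphi=\nu$; cf.~\cite{GrGu94,Jo94}. In particular, part (2) of Theorem~\ref{thm:main} is sharp.

\section{Worst-case GMRES for a given spectrum}\label{sec:gmres}

For $Y=I$ and $X_j=A^j$ the joint eigenvalues are the maps $p(A)\mapsto p(\lambda)$ with $\lambda\in\sigma(A)$, and $\nu=\nu_k(A)$. Theorem~\ref{thm:main} therefore gives the following result, which contains \eqref{eqn:intro1} and \eqref{eqn:intro2}.

\begin{cor}\label{cor:gmres}
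For every $A\in\F^{n\times n}$ and every $k\ge1$ we have $\nu_k(A)\le C\,\psi_k(A)$, where
$$C=\begin{cases}1&\mbox{if $\sigma(A)\subset\R$,}\\ \pi/2&\mbox{if $\sigma(A)\not\subset\R$ and $\F=\C$,}\\ 2+2\log(5k+6)&\mbox{if $\sigma(A)\not\subset\R$ and $\F=\R$.}\end{cases}$$
\end{cor}

We add three comments on this result.

(1) If $k$ steps of GMRES reduce every initial residual norm by the factor $\varepsilon$, then a single polynomial $p\in\Pk$ satisfies $|p(\lambda)|\le C\varepsilon$ on the whole spectrum. In this sense a favorable eigenvalue distribution, which is not sufficient for fast convergence~\cite{GPS96}, is necessary.

(2) The value $\nu_k(A)$ is invariant under similarity. The same lower bound thus holds for GMRES in any inner product, and it is the same for left, right and split application of a preconditioner, each measured in the residual norm that is minimized.

(3) Theorem~\ref{thm:main} also applies to $Y=f(A)$ and $\X=\mathrm{span}\{I,\dots,A^{k-1}\}$. There is thus a unit vector $b\in\C^n$ for which every approximation of $f(A)b$ from $\mathrm{span}\{b,\dots,A^{k-1}b\}$ has an error of at least
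$$\frac2\pi\min_{\deg(q)<k}\,\max_{\lambda\in\sigma(A)}|f(\lambda)-q(\lambda)|.$$
The choices $f(z)=z^k$ and $f(z)=1/z$ cover the worst-case Arnoldi problem and the error of any method that takes its iterates from these Krylov subspaces.

We can now describe which worst-case values are compatible with given eigenvalues. This is a counterpart, for the worst case in a fixed step, of the theorem of Greenbaum, Pt\'ak and Strako\v{s}.

\begin{cor}\label{cor:range}
Let $\lambda_1,\dots,\lambda_n\in\C$ be nonzero, let $1\le k<n$, and let $\nu_k\equiv\nu_k(\mathrm{diag}(\lambda_1,\dots,\lambda_n))$. The values $\psi_k(A)$ of all matrices $A\in\C^{n\times n}$ with these eigenvalues form an interval $\mathcal I$ with
$$[\nu_k,1]\subseteq\mathcal I\subseteq[\tfrac2\pi\nu_k,1].$$
If the eigenvalues are real, then $\mathcal I=[\nu_k,1]$.
\end{cor}

\begin{proof}
We first recall why $\psi_k$ is continuous on the nonsingular matrices; cf.~\cite{FJKM96}. For a given $b$, let $p$ be a minimizing polynomial of least degree. If $p(z)=(1-\alpha z)q(z)$ with $\alpha\neq0$, then $x=q(A)b\ne0$, and $\alpha$ minimizes $\|x-\alpha Ax\|_2$. Hence $|\alpha|\le\|x\|_2/\|Ax\|_2\le\|A^{-1}\|_2$. Locally in $A$, the minimization can thus be restricted to a fixed compact set of polynomials, which implies continuity.

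By the Schur decomposition, the set of matrices with the given eigenvalues is connected, so that $\mathcal I$ is an interval. The diagonal matrix satisfies $\psi_k\le\varphi_k=\nu_k$. The companion matrix with $Ae_j=e_{j+1}$ for $j<n$ satisfies $\psi_k=1$, as the choice $b=e_1$ shows. The remaining inclusions follow from Corollary~\ref{cor:gmres}.
\end{proof}

So far the right-hand side was allowed to depend on the step. The next result gives one right-hand side for the whole convergence curve.

\begin{thm}\label{thm:curve}
Let $A\in\C^{n\times n}$, and let $\theta_1,\dots,\theta_n\ge0$ satisfy $\sum_k\theta_k\le1$. Then there exists a unit vector $b\in\C^n$ whose GMRES residuals satisfy
$$\|r_k\|_2\ge\frac{\sqrt{2\theta_k}}{\pi}\,\nu_k(A),\quad k=1,\dots,n.$$
\end{thm}

\begin{proof}
We discard the steps with $\theta_k\nu_k(A)=0$. If any steps remain, we may assume that their $\theta_k$ have sum one. For each such $k$, Lemma~\ref{lem:weights} gives weights $\omega_j^{(k)}\ge0$ with sum one on the distinct eigenvalues $\lambda_j$ of $A$, such that
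$$\sum_j\omega_j^{(k)}|p(\lambda_j)|\ge\nu_k(A)\quad\mbox{for all $p\in\Pk$.}$$
Let $\omega_j\equiv\sum_k\theta_k\omega_j^{(k)}$, omit the eigenvalues with $\omega_j=0$, and let $b$ be a maximizing vector in $\C^n$ for these weights and the corresponding left eigenvectors. By \eqref{eqn:link} and Theorem~\ref{thm:average}(3) with $\eta_j=\theta_k\omega_j^{(k)}$,
$$\theta_k\nu_k(A)\le\sum_j\eta_j|\xi_j(p(A)b)|\le\pi\sqrt{\theta_k/2}\,\|p(A)b\|_2\quad\mbox{for all $p\in\Pk$.}$$
Minimizing over $p$ completes the proof.
\end{proof}

For example, $\theta_k=1/(k(k+1))$ gives a right-hand side with $\|r_k\|_2\ge\sqrt2\,\nu_k(A)/(\pi(k+1))$ in every step. Apart from the constant, the condition on the $\theta_k$ cannot be relaxed, even for positive definite matrices.

\begin{example}
For fixed $n$ and $\varepsilon\to0^+$, let $A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_j=1+\varepsilon^j$. Let $1\le k<n$ and $\delta_k\equiv\varepsilon^{k(k+1)/2}$. The polynomial $(1-z)\prod_{j<k}(1-z/\lambda_j)$ shows that
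$$\|r_k\|_2\le\big(|b_k|+O(\varepsilon)\big)\,\delta_k,$$
uniformly for all unit vectors $b=[b_1,\dots,b_n]^T$. The Lagrange polynomials $L_j$ for the nodes $\lambda_1,\dots,\lambda_{k+1}$ satisfy $\delta_k|L_j(0)|=1+O(\varepsilon)$ for $j\in\{k,k+1\}$, and $\delta_k|L_j(0)|=O(\varepsilon)$ for $j<k$. Since $\sum_jp(\lambda_j)L_j(0)=1$ for all $p\in\Pk$, we get $\nu_k(A)\ge\delta_k/(2+O(\varepsilon))$. Thus, for every unit vector $b$,
$$\sum_{k=1}^{n-1}\frac{\|r_k\|_2^2}{\nu_k(A)^2}\le4+O(\varepsilon).$$
\end{example}

\section{Conclusions}

For commuting complex matrices the max-min value lies between $2/\pi$ times the error of best approximation in the spectral radius and the error of best approximation in the spectral norm. For real eigenvalues the factor $2/\pi$ is not needed, over either field. Nonnormality can therefore slow worst-case GMRES down to complete stagnation, but in these cases it can reduce the worst-case residual norm by at most a fixed factor, and for a real spectrum not at all.

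Two questions about the constants remain open. We do not know whether $2/\pi$ in Theorem~\ref{thm:main}(1) can be replaced by one. Example~\ref{ex:sharp} shows that \eqref{eqn:measure} cannot be improved, which suggests that a better constant would require a vector that depends on the phases $d_j$ in \eqref{eqn:weights}, as in Lemma~\ref{lem:realsign}. We also do not know whether the logarithmic factor for real matrices with nonreal eigenvalues and real right-hand sides is necessary.

\end{document}
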